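# A short proof of super-fast rates for neural network classifiers under the hard margin condition

Claude

*Autonomous unpublished manuscript*

## Abstract

Tepakbong, Zhou and Zhou obtained excess risk bounds of order $n^{-\alpha}$, with $\alpha$ arbitrarily large under the hard-margin condition, for deep networks trained with the square loss and an $\ell_p$ penalty. We give an elementary proof of a stronger statement. Their boundedness assumption on minimum-norm solutions, applied to samples of size two, forces the two classes apart, except at finitely many isolated atoms. One explicit network and Hoeffding's inequality then show that the trained ReLU classifier equals the Bayes classifier outside an event of exponentially small probability, uniformly over all large widths. This argument needs no Kurdyka–Łojasiewicz theory, approximation rates or covering numbers of networks. We also give a short proof of their general bound for parametric classifiers and recover their rates for other activations.

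## 1 Introduction

Margin conditions make binary classification easier than regression. When the regression function stays away from zero, a rough estimate of it can already have the correct sign, and the excess risk can decay faster than $n^{-1}$. Such "super-fast" rates are classical for kernel methods and local polynomial estimators.

Tepakbong, Zhou and Zhou [TZZ] obtained super-fast rates for penalized empirical risk minimization (ERM) over deep networks. Their argument takes place in parameter space. A Kurdyka–Łojasiewicz (KL) inequality and an error bound control the growth of the risk around its minimizers, which leads to a general excess risk bound [TZZ, Theorem 2]. The rates [TZZ, Theorem 4] follow by balancing approximation error against covering numbers and Lipschitz constants of growing networks.

How much of this machinery do the rates require? We show that they have a direct proof in input space, under a subset of the same hypotheses.

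### 1.1 Related works

Exponential rates under a hard margin go back to Koltchinskii and Beznosova [KB] and Audibert and Tsybakov [AT]. Vigogna et al. [VMDR] derive them from uniform closeness to a population minimizer. That principle underlies [TZZ, Theorem 2], and our proof of that theorem keeps it, together with the covering argument of [TZZ].

The result closest to our network theorem is due to Hu et al. [HWWL]. They assume separated classes and prove zero error with exponentially high probability for shallow networks in the neural tangent kernel regime.

Several of our tools are also known. The link between separation and Lipschitz classifiers appears in [vLB], and proving generalization cell by cell is the method of [XM]. Copying neurons and rebalancing layers to reduce a weight norm comes from Neyshabur, Tomioka and Srebro [NTS]. Our addition is that the hypotheses of [TZZ] already imply separation, and that their estimator has a bounded Lipschitz constant at every width. We know of no earlier alternative proof of their results.

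### 1.2 Our contributions

- Theorem 1 recovers the general bound [TZZ, Theorem 2]. It uses the growth of the unpenalized risk only, so no KL analysis uniform in the penalty is needed.
- Theorem 2 gives an exponential rate for ReLU networks, and Corollary 1 deduces the super-fast rates of [TZZ, Theorem 4]. The proof is independent of Theorem 1, and its only cited ingredient is Hoeffding's inequality.
- Theorem 3 treats all non-affine Lipschitz activations and recovers [TZZ, Corollary 1 and Theorem 8].

### 1.3 Notations

For $0<u\le\infty$, $|\cdot|_u$ is the entrywise $\ell_u$ (quasi-)norm of a vector or matrix, and $\operatorname{dist}$ is the $\ell_\infty$ distance. For functions, $\|\cdot\|_\infty$ is the uniform norm and $\|\cdot\|_2$ is the $L^2(\rho_X)$ norm. The least number of uniform balls of radius $t$ covering a class $\mathcal H$ is $\mathbf{Cov}(\mathcal H,t)$. The symbol $\lesssim$ hides factors independent of $n$, and $\tilde{\mathcal O}$ also hides logarithms.

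## 2 Problem setting

Let $d\ge2$, and let $(x_i,y_i)_{i\ge1}$ be independent copies of $(X,Y)\sim\rho$ on $[0,1]^d\times\{-1,1\}$. Write $\rho_X$ for the law of $X$ and $\eta(x)=\mathbb E[Y\mid X=x]$. The excess risk of $f$ is
$$\mathcal E(f)=\mathbb P(\operatorname{sign}f(X)\ne Y)-\mathbb P(\operatorname{sign}\eta(X)\ne Y).$$
Whatever the convention for $\operatorname{sign}0$, we have $\mathcal E(f)\le\rho_X(f\eta\le0)\le1$.

### 2.1 Empirical risk minimization

Consider continuous functions $f_\theta:[0,1]^d\to[-1,1]$ indexed by $\theta\in\mathbb R^P$, and put $\Theta=[-R,R]^P$. Fix $0<p<\infty$. For $\lambda\ge0$ let
$$\widehat{\mathcal R}_\lambda(\theta)=\frac1n\sum_{i=1}^n(f_\theta(x_i)-y_i)^2+\lambda|\theta|_p^p,\qquad \mathcal R_\lambda(\theta)=\mathbb E\,\widehat{\mathcal R}_\lambda(\theta).$$
Up to an additive constant, $\mathcal R_0(\theta)$ equals $\|f_\theta-\eta\|_2^2$.

A *minimum-norm solution* $\widehat\theta$ is a minimizer of $\widehat{\mathcal R}_\lambda$ on $\Theta$ whose $\ell_\infty$ norm is least among all such minimizers. We write $\widehat f=f_{\widehat\theta}$.

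### 2.2 Hypothesis spaces of neural networks

For an architecture $(a_0,\dots,a_L)$ with $a_0=d$ and $a_L=1$, and an activation $\sigma$, set
$$f_\theta=\operatorname{clip}\circ T_L\circ\sigma\circ\cdots\circ\sigma\circ T_1,\qquad T_l(z)=A_lz+b_l .$$
Here $A_l\in\mathbb R^{a_l\times a_{l-1}}$, the vector $\theta$ lists all entries of the $A_l$ and $b_l$, and $\operatorname{clip}$ is the projection onto $[-1,1]$. "Depth $L$ and width $W$" refers to the architecture $(d,W,\dots,W,1)$.

### 2.3 Technical assumptions

We keep the labels of [TZZ].

- **(A1)** There are $C,q>0$ with $\rho_X(|\eta|\le\delta)\le C\delta^q$ for every $\delta>0$.
- **(A2)** There is $\delta>0$ with $\rho_X(|\eta|\le\delta)=0$.
- **(A3)** $\mathcal R_0$ attains its minimum on $\mathbb R^P$. There is a constant $R_0>0$ such that, almost surely and for every $n$, $\widehat{\mathcal R}_0$ attains its minimum on $\mathbb R^P$ and its minimizers of least $\ell_\infty$ norm satisfy $|\theta|_\infty\le R_0$.
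- **(A4)** Each $\mathcal R_\lambda$ is subanalytic, has nonempty limiting subdifferentials, and is Lipschitz on bounded sets.

Their last assumption, (A5), prescribes an approximation rate for $\eta$ with a smoothness parameter $s$. We never use it.

## 3 Main results

### 3.1 A general bound for parametric classifiers

Let $\mathcal H=\{f_\theta:\theta\in\Theta\}$ and $\varepsilon=\inf_{f\in\mathcal H}\|f-\eta\|_2$. Let $\Lambda>0$ satisfy $\|f_\theta-f_{\theta'}\|_\infty\le\Lambda|\theta-\theta'|_\infty$ on $\Theta$.

**Theorem 1.** *Under (A4), there are $K>0$ and $r>1$ with the following property. For all $n\ge1$, $\lambda\ge0$ and $0<\nu<\delta$, setting $\tau=K(\nu/\Lambda)^r$,*
$$\mathbb E\,\mathcal E(\widehat f)\le\rho_X(|\eta|\le\delta)+\frac{\varepsilon^2+2^p\lambda PR^p}{(\delta-\nu)^2}+\mathbf{Cov}\Big(\mathcal H,\frac{\tau}{24}\Big)e^{-n\tau^2/288}.\tag{1}$$
*For given $\lambda$ and $\nu$, the bound also holds with any $K,r>0$ such that, on $\Theta$,*
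$$\operatorname{dist}(\theta,\operatorname{argmin}_\Theta\mathcal R_\lambda)\ge\nu/\Lambda\ \Longrightarrow\ \mathcal R_\lambda(\theta)-\min_\Theta\mathcal R_\lambda\ge\tau.\tag{2}$$

The first term of (1) is at most $C\delta^q$ under (A1) and vanishes under (A2). With $\bar\varepsilon=\varepsilon+\sqrt{2^p\lambda PR^p}$, the bound of [TZZ, Theorem 2] is
$$\bar\varepsilon+C\delta^q+\frac{\bar\varepsilon^{\,2}}{(\delta-\nu)^2}+4\,\mathbf{Cov}\Big(\mathcal H,\frac{\tau}{24\Lambda}\Big)e^{-n\tau^2/288},$$
where $C\delta^q$ is omitted under (A2). It follows from (1) when $\Lambda\ge1$, which holds for all networks because of the output bias. When $\Lambda<1$, it follows after decreasing $K$ to $\Lambda K$.

**Remark 1.** Condition (2) is the well-separation property that [TZZ, Proposition 1] asserts uniformly in $\lambda$. This uniformity can fail. Take $X\equiv0$, $p=2$ and $f_\theta(x)=\operatorname{clip}(w\cdot x+b)$. For $\lambda>0$ all minimizers have $w=0$, and moving one coordinate of $w$ by $t$ costs only $\lambda t^2$. The first assertion of Theorem 1 does not rely on (2).

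### 3.2 Super-fast rates for ReLU networks

**Theorem 2.** *Let $\sigma$ be the ReLU. Assume that (A3) holds for at least one architecture and that $\rho_X(\eta=0)=0$. Fix $L\ge3$. There are positive constants $W_0,B,\lambda_0,N,c$, depending only on $\rho$, $L$ and $p$, such that the following holds for every $n\ge1$ with probability at least $1-Ne^{-cn}$.*

*For all $W\ge W_0$, $R\ge B$ and $0\le\lambda\le\lambda_0$, every minimum-norm solution of depth $L$ and width $W$ satisfies $\mathcal E(\widehat f)=0$.*

**Corollary 1.** *Let $\sigma$ be the ReLU, and assume (A3) and either (A1) or (A2). Fix $L\ge3$. There is $W_1$ with the following property. Suppose that $W_n\ge W_1$ for all large $n$, that*
$$R_n=R_0\big[L(W_n^2+W_n)\big]^{1/p},$$
*and that $\lambda_n\to0$. Then the corresponding minimum-norm solutions satisfy*
$$\mathbb E\,\mathcal E(\widehat f_n)\lesssim e^{-cn}\lesssim n^{-\alpha/r}\qquad\text{for all }\alpha,r>0.$$
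*Moreover, almost surely $\mathcal E(\widehat f_n)=0$ for all large $n$.*

This contains [TZZ, Theorem 4]. That theorem assumes (A3)–(A5) and uses a fixed depth $L\ge2d\ge4$, the same $R_n$, and
$$W_n=\tilde{\mathcal O}\big(n^{\alpha d/(2rs)}\big),\qquad\lambda_n=\tilde{\mathcal O}\big(n^{-2\alpha(s+d)/(rs)}\big).$$
It asserts the rate $\max\{n^{-\alpha/r},n^{-\alpha q/(2r)}\}$ under (A1) and $n^{-\alpha/r}$ under (A2), for $\alpha$ below thresholds depending on $s$. Corollary 1 covers constant widths as well as the growing widths chosen there, and places no restriction on $\alpha$.

**Remark 2.** The introduction of [TZZ] calls the bounds almost sure, whereas the proofs there average over the sample. Corollary 1 gives both forms. In the almost sure form, the threshold on $n$ must be random. Indeed, let $X\equiv0$ and $\mathbb P(Y=1)=3/4$. All $n$ labels equal $-1$ with positive probability, and comparison with $\theta=0$ then gives $\widehat f(0)\le0$, so that $\mathcal E(\widehat f)\ge1/2$ with the convention $\operatorname{sign}0=0$ of [TZZ].

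### 3.3 Extension to other activation functions

**Theorem 3.** *Let $\sigma$ be globally Lipschitz and not affine, and let $L\ge2$. Then Theorem 2 holds for each fixed $W\ge W_0$ and $R\ge B$, with all constants now depending on $\sigma$, and $\lambda_0,N,c$ also on $W$ and $R$. Consequently, Corollary 1 holds for every sufficiently large constant width.*

Both [TZZ, Corollary 1] and [TZZ, Theorem 8] assert the existence of an architecture subject to an upper bound on its width. All their activations are Lipschitz and non-affine, so both results follow.

## 4 Conclusion and discussion

The proof identifies (A3) as the source of the super-fast rates. By Lemma 1 below, it confines all label noise to finitely many isolated atoms and separates the remaining parts of the two classes. Conversely, for such a distribution the network of Lemma 2 is a bounded empirical minimizer, and the same construction represents $\eta$. For sufficiently wide ReLU networks of depth at least three, (A3) is therefore equivalent to this geometric condition.

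Our constants depend on $\rho$, as those of [TZZ] do through $K$. We make no minimax claim. We also leave open the behavior of growing networks when $\eta$ is smooth, (A2) holds and the label noise is not purely atomic. In that case (A3) fails, although Theorem 1 still applies to each architecture satisfying (A4).

## 5 Proofs

We use Hoeffding's inequality [H] in the following form. If $n$ i.i.d. variables take values in an interval of length $\ell$, each one-sided deviation of their average from its mean by at least $t$ has probability at most $e^{-2nt^2/\ell^2}$.

### 5.1 Proof of Theorem 1

Łojasiewicz's inequality [BM, Theorem 6.4] says that a nonnegative continuous subanalytic function on a compact cube, with nonempty zero set, is at least a positive constant times a power of the distance to that set. Hence there are $K_0>0$ and $r>1$ with
$$\mathcal R_0(\theta)-\min_\Theta\mathcal R_0\ge K_0\operatorname{dist}(\theta,\operatorname{argmin}_\Theta\mathcal R_0)^r\qquad(\theta\in\Theta).\tag{3}$$
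The exponent can be taken above $1$ because $\Theta$ is bounded. Put $K=(1-2^{-p})K_0$ and $\beta=\lambda PR^p$.

Fix a minimizer $\theta_\lambda$ of $\mathcal R_\lambda$ on $\Theta$. For $g$ with values in $[-1,1]$, let $D(g)$ be the expectation minus the sample average of
$$(g(X)-Y)^2-(f_{\theta_\lambda}(X)-Y)^2\in[-4,4].$$
Then $\mathbb P(D(g)\ge\tau/3)\le e^{-n\tau^2/288}$ and $|D(f)-D(g)|\le8\|f-g\|_\infty$. Take a union bound over the clipped centers of a minimal $\tau/24$-cover. Outside an event whose probability is at most the last term of (1), we get $D<\tau$ on $\mathcal H$, and therefore
$$\mathcal R_\lambda(\widehat\theta)-\mathcal R_\lambda(\theta_\lambda)\le D(\widehat f)<\tau.\tag{4}$$

We claim that (4) yields a function $g$ with
$$\|\widehat f-g\|_\infty\le\nu,\qquad\|g-\eta\|_2^2\le\varepsilon^2+2^p\beta.\tag{5}$$
The penalty lies in $[0,\beta]$, so
$$\mathcal R_0(\widehat\theta)-\min_\Theta\mathcal R_0<\beta+\tau\le\max\Big\{2^p\beta,\ \frac{\tau}{1-2^{-p}}\Big\}.$$
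The last inequality holds because $\beta+\tau$ is a convex combination of the two entries. If the first entry is the larger, take $g=\widehat f$. Otherwise (3) places $\widehat\theta$ within $\nu/\Lambda$ of a minimizer $\theta'$ of $\mathcal R_0$, and we take $g=f_{\theta'}$.

If instead $K$ and $r$ satisfy (2), then (4) places $\widehat\theta$ within $\nu/\Lambda$ of a minimizer $\theta'$ of $\mathcal R_\lambda$. Since $\|f_{\theta'}-\eta\|_2^2\le\varepsilon^2+\beta$, (5) holds again.

Finally, wherever $\widehat f\eta\le0$ and $|\eta|>\delta$, (5) gives $|g-\eta|>\delta-\nu$. Markov's inequality bounds the mass of these points by the second term of (1). ∎

### 5.2 Preliminary results

Let $\rho_\pm$ be the measures $\rho(\,\cdot\times\{\pm1\})$ and let $S_\pm$ be their supports. Put
$$S=S_+\cup S_-,\qquad D_+=S_+\setminus S_-,\qquad D_-=S_-\setminus S_+,\qquad D_0=S_+\cap S_-.$$
The *blocks* are $D_+$, $D_-$ and the individual points of $D_0$. Almost surely $X\in S$, and $Y=\pm1$ when $X\in D_\pm$. Thus $\eta$ is almost everywhere constant on each block.

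Let $\bar y_i$ be the average of the labels $y_j$ over those $j\le n$ with $x_j=x_i$, and define
$$\Delta(f)^2=\frac1n\sum_{i=1}^n(f(x_i)-\bar y_i)^2.$$
Grouping equal inputs gives
$$\sum_{i=1}^nh(x_i)(y_i-\bar y_i)=0\qquad\text{for every function }h.\tag{6}$$
Hence $\widehat{\mathcal R}_0(\theta)-\Delta(f_\theta)^2$ does not depend on $\theta$. In particular, if $\theta^\circ\in\Theta$ and $\Delta(f_{\theta^\circ})=0$, then
$$\Delta(\widehat f)^2+\lambda|\widehat\theta|_p^p\le\lambda|\theta^\circ|_p^p.\tag{7}$$

The first lemma is the only place where (A3) is used.

**Lemma 1.** *Let $\sigma$ be Lipschitz and nonconstant, and let (A3) hold for some architecture. There is $\gamma>0$ such that points of distinct blocks are at $\ell_1$ distance at least $\gamma$. In particular, there are finitely many blocks.*

*Proof.* Choose $a,b$ with $\sigma(a)\ne\sigma(b)$. Any two inputs $x\ne x'$ can be mapped to $1$ and $-1$ by the network. To do so, give one neuron of each successive hidden layer the preactivations $a$ and $b$, and then choose the last affine map.

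So on the sample $(x,1),(x',-1)$, the minimum of $\widehat{\mathcal R}_0$ is zero. By (A3) with $n=2$, for $\rho_+\otimes\rho_-$-almost every pair with $x\ne x'$, this minimum is attained with $|\theta|_\infty\le R_0$. All such networks share a Lipschitz constant $M_0>0$ for the $\ell_1$ distance, whence $2\le M_0|x-x'|_1$.

With $\gamma=2/M_0$, the open set $\{(x,x'):0<|x-x'|_1<\gamma\}$ is therefore null for $\rho_+\otimes\rho_-$, so it misses the support $S_+\times S_-$. Two points of distinct blocks, suitably ordered, form a pair in $S_+\times S_-$. ∎

In the rest of this subsection we assume the conclusion of Lemma 1. A network of fixed size then fits almost every sample.

**Lemma 2.** *Let $\sigma$ be the ReLU and $L\ge3$. There are $W_0$ and $B$ such that, for every $n$ and almost every sample, some $\theta^*$ of depth $L$ and width $W_0$ satisfies*
$$\Delta(f_{\theta^*})=0,\qquad|\theta^*|_p\le B,\qquad b_2=\dots=b_L=0.$$

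*Proof.* Let $Z\subset S$ be a finite $\gamma/2$-net of $S$ for the $\ell_1$ distance. It contains $D_0$. For $z\in Z$ set
$$h_z(x)=\sigma\big(1-|x-z|_1/\gamma\big).$$
At a point $x\in S$, at least one $h_z(x)$ is $1/2$ or more, and $h_z(x)=0$ unless $z$ lies in the block of $x$.

Put $c_z=\pm2$ for $z\in Z\cap D_\pm$. For $z\in D_0$, let $c_z$ be the average label observed at $z$, or $0$ if there is none. Then $g=\sum_zc_zh_z$ satisfies $\pm g\ge1$ on $D_\pm$ and $g(z)=c_z$ on $D_0$. Thus $\operatorname{clip}g(x_i)=\bar y_i$ for all $i$.

The first hidden layer computes the constant $\sigma(1)=1$ and the coordinates of $\sigma(\pm(x-z))$. The second computes the $h_z$, and any further hidden layers copy them. Width $W_0=2d|Z|+1$ suffices, and all parameters are bounded by $\max\{2,1/\gamma\}$. ∎

For fixed $W$ and $R$, all networks share a Lipschitz constant. The next lemma provides one for the estimator that is independent of $W$ and $R$.

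**Lemma 3.** *In the setting of Lemma 2, let $W\ge W_0$, $R\ge B$ and $\lambda\ge0$. Every minimum-norm solution satisfies $\Delta(\widehat f)^2\le\lambda B^p$, and $\widehat f$ is $M$-Lipschitz for the Euclidean distance, where $M=\sqrt d\,(2W_0)^{L-1}B^L$.*

*Proof.* Let $u=p$ if $\lambda>0$, and $u=\infty$ if $\lambda=0$. Put
$$\kappa=\max\{0,1-2/u\},\qquad k=\lfloor W/W_0\rfloor,\qquad t=k^{-\kappa(L-1)/L}\le1.$$
We first realize $f_{\theta^*}$ at width $W$ by a parameter $\theta^\circ$ with $|\theta^\circ|_u\le tB$. If $u\le2$, pad $\theta^*$ with zeros.

If $u>2$, replace each hidden neuron by $k$ copies. This multiplies the unclipped output by $k^{L-1}$. It repeats each parameter of layer $l$ exactly $m_l$ times, where $m_1=m_L=k$ and $m_l=k^2$ otherwise. Now multiply layer $l$ by $t\,m_l^{-1/u}$ and pad with zeros. The $\ell_u$ norm becomes $t|\theta^*|_u\le tB$. The product of the factors is
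$$t^Lk^{-2(L-1)/u}=k^{-(L-1)}.$$
This restores the output, because the ReLU is positively homogeneous and only the first layer has a bias.

In both cases $|\theta^\circ|_\infty\le B\le R$, so (7) applies and bounds $\Delta(\widehat f)$. Moreover $|\widehat\theta|_u\le tB$, by (7) when $\lambda>0$ and by the minimum-norm rule when $\lambda=0$. Comparison of norms gives $|\widehat A_l|_2\le(a_la_{l-1})^{\kappa/2}|\widehat\theta|_u$. The Lipschitz constant of $\widehat f$ is therefore at most
$$\prod_{l=1}^L|\widehat A_l|_2\le\big(dW^{2(L-1)}\big)^{\kappa/2}(tB)^L=d^{\kappa/2}(W/k)^{\kappa(L-1)}B^L\le M,$$
since $\kappa\le1$ and $W\le2kW_0$. ∎

The last lemma supplies the probability estimate.

**Lemma 4.** *Assume $\rho_X(\eta=0)=0$ and let $M>0$. There are $N,\omega>0$ such that, for every $n$, with probability at least $1-Ne^{-n\omega^2/2}$, every $M$-Lipschitz function $f$ with $\Delta(f)\le\omega$ satisfies $\mathcal E(f)=0$.*

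*Proof.* Let $\delta_0\in(0,1]$ be the least value of $|\eta|$ on a block of positive mass. Split the blocks into finitely many Borel cells of Euclidean diameter at most $\delta_0/(2M)$, and discard the null cells. Let $N$ be the number of remaining cells and $\mu$ their least mass, and put $\omega=\delta_0\mu/4$.

For a cell $Q$, let $s_Q$ be the sign of $\eta$ on $Q$ and set
$$U_Q=\frac1n\sum_{i=1}^n\mathbf 1_Q(x_i)\Big(s_Qy_i-\frac{\delta_0}2\Big).$$
The summands are i.i.d., lie in an interval of length $2$, and have mean at least $2\omega$. By Hoeffding's inequality, with probability at least $1-Ne^{-n\omega^2/2}$ we have $U_Q>\omega$ for every $Q$.

On this event, suppose that $s_Qf\le0$ at some point of a cell $Q$. Then $s_Qf\le\delta_0/2$ throughout $Q$. By (6) and the Cauchy–Schwarz inequality,
$$\omega<U_Q\le\frac{s_Q}n\sum_{i=1}^n\mathbf 1_Q(x_i)\big(y_i-f(x_i)\big)=\frac{s_Q}n\sum_{i=1}^n\mathbf 1_Q(x_i)\big(\bar y_i-f(x_i)\big)\le\Delta(f).$$
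This is a contradiction, so $f$ has the sign of $\eta$ almost everywhere. ∎

### 5.3 Proof of Theorem 2 and Corollary 1

Lemma 1 applies. Take $W_0$, $B$ and $M$ from Lemmas 2 and 3, and then $N$ and $\omega$ from Lemma 4. Theorem 2 follows with $\lambda_0=\omega^2/B^p$ and $c=\omega^2/2$.

For Corollary 1, each of (A1) and (A2) implies $\rho_X(\eta=0)=0$. Choose $W_1\ge W_0$ with $R_0[L(W_1^2+W_1)]^{1/p}\ge B$. For all large $n$, Theorem 2 gives
$$\mathbb E\,\mathcal E(\widehat f_n)\le\mathbb P\big(\mathcal E(\widehat f_n)\ne0\big)\le Ne^{-cn}.$$
The finitely many other $n$ are absorbed into the constant, since $\mathcal E\le1$. The Borel–Cantelli lemma gives the almost sure statement. ∎

### 5.4 Proof of Theorem 3

Lemmas 1 and 4 apply unchanged, and for fixed $W$ and $R$ all networks share a Lipschitz constant. By (7) and padding with zeros, it suffices to find networks of fixed width, with uniformly bounded parameters, for which $\Delta=0$.

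We use the universal approximation theorem [LLPS]: if $\sigma$ is continuous and not a polynomial, networks with one hidden layer are dense in the continuous functions on any compact subset of Euclidean space. A non-affine Lipschitz function is not a polynomial. Composing with approximations of the identity on an interval gives density at every depth $L\ge2$.

Write $D_0=\{z_1,\dots,z_m\}$ and $\xi=1/(4m+2)$. Indicators of blocks are continuous on $S$. We can thus fix unclipped networks $\varphi_0,\dots,\varphi_m$ of depth $L$ such that, on $S$,
$$|\varphi_0-2(\mathbf 1_{D_+}-\mathbf 1_{D_-})|\le\xi,\qquad|\varphi_j-\mathbf 1_{\{z_j\}}|\le\xi\quad(1\le j\le m).$$
The matrix $(\varphi_j(z_i))_{1\le i,j\le m}$ is within $m\xi\le1/2$ of the identity in the $\ell_\infty$ operator norm. So for every $v\in[-1,1]^m$ there are coefficients $|c_j|\le4$ such that $g=\varphi_0+\sum_{j=1}^mc_j\varphi_j$ satisfies $g(z_i)=v_i$ for all $i$. On $D_\pm$ we then have
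$$\pm g\ge2-(4m+1)\xi\ge1.$$
Taking $v_i$ to be the average label at $z_i$, or $0$ if there is none, gives $\Delta(\operatorname{clip}g)=0$. Placing the $\varphi_j$ side by side realizes $g$ with a fixed width and bounded parameters. ∎

## References

[AT] J.-Y. Audibert and A. B. Tsybakov. Fast learning rates for plug-in classifiers. *Annals of Statistics* 35, 2007.

[BM] E. Bierstone and P. D. Milman. Semianalytic and subanalytic sets. *Publications Mathématiques de l'IHÉS* 67, 5–42, 1988.

[H] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 58, 1963.

[HWWL] T. Hu, J. Wang, W. Wang and Z. Li. Understanding square loss in training overparametrized neural network classifiers. arXiv:2112.03657.

[KB] V. Koltchinskii and O. Beznosova. Exponential convergence rates in classification. *COLT*, 2005.

[LLPS] M. Leshno, V. Ya. Lin, A. Pinkus and S. Schocken. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. *Neural Networks* 6, 1993.

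[NTS] B. Neyshabur, R. Tomioka and N. Srebro. Norm-based capacity control in neural networks. *COLT*, 2015. arXiv:1503.00036.

[TZZ] N. Tepakbong, X. Zhou and D.-X. Zhou. Super-fast rates of convergence for neural network classifiers under the hard margin condition. *Transactions on Machine Learning Research*, 2026. arXiv:2505.08262.

[vLB] U. von Luxburg and O. Bousquet. Distance-based classification with Lipschitz functions. *Journal of Machine Learning Research* 5, 2004.

[VMDR] S. Vigogna, G. Meanti, E. De Vito and L. Rosasco. Multiclass learning with margin: exponential rates with no bias-variance trade-off. *ICML*, 2022. arXiv:2202.01773.

[XM] H. Xu and S. Mannor. Robustness and generalization. *Machine Learning* 86, 2012.
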